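\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Secrecy Inner Bound for the Finite State Multiple-Access Wiretap Channel with Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dai, Ma, Xiao, Tang and Fan gave an inner bound on the secrecy capacity region of the two-user finite state multiple-access wiretap channel (FS-MAC-WT) with delayed state and output feedback. In this model the alphabets are finite, the state is a stationary irreducible aperiodic Markov chain seen by the receiver and the eavesdropper, and the output feedback is noiseless and private. We give a short, self-contained proof of the whole bound. The transmitters repeat an ordinary feedback code, and a hash of the receiver's output from one repetition is the one-time pad for the entire message of the next. A single counting inequality shows that this key is long enough. No wiretap code, state-by-state rate splitting, balanced coloring or Fourier--Motzkin elimination is needed. The proof allows any finite auxiliary alphabet, and an example shows that this can give a larger region than the binary alphabet of the original statement.
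\end{abstract}

\section{Introduction}

On the up-link of a wireless network, several users share a fading channel that an eavesdropper can also hear. The information-theoretic study of such eavesdropping began with Wyner \cite{Wy} and Csisz\'ar and K\"orner \cite{CK}, who hid a message by mixing it with dummy randomness. Later, Ahlswede and Cai \cite{AC} observed that a privately fed back channel output is a source of secret key. Their scheme protects one part of the message by a wiretap code and another part by this key.

Feedback has a second use when there are two transmitters. Cover and Leung \cite{CL} let each transmitter decode the other's message, after which the two cooperate. Tang et al. \cite{Tang} combined such cooperation with wiretap coding, and Dai and Ma \cite{DM} added the key of \cite{AC}. For channels with Markov state and delayed feedback, the capacity was found by Viswanathan \cite{Vis}. Basher et al. \cite{Bash} treated two transmitters with delayed state feedback, and Dai et al. \cite{DML} treated one transmitter and an eavesdropper.

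These lines of work meet in the FS-MAC-WT of Dai, Ma, Xiao, Tang and Fan \cite{Dai}, whose main result is the inner bound \cite[Theorem 1]{Dai}. The only earlier proof known to us is the original one. It splits each message into a wiretap-coded part and an encrypted part, and splits these again according to the delayed states. It then uses the balanced coloring lemma, an auxiliary decoder at the eavesdropper, and Fourier--Motzkin elimination of six rates.

In this paper, all of the secrecy comes from the key. The point is that a reliably decoded input is a function of what the receiver observes. The receiver's output therefore holds both the input randomness and the channel noise that the eavesdropper has missed, and one hash collects both. The whole message can then be sent under a one-time pad, inside a code that does not depend on the eavesdropper's channel. Since the pad keeps the inputs uniform, the repetitions of that code are independent given the states, and the equivocation follows from the chain rule.

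The tools are known, and our contribution is this arrangement of them. The ordinary code is that of Cover and Leung with backward decoding \cite{WM}, \cite[Ch.~17]{EK}, Shannon's state-indexed code letters \cite{Sh58} and threshold tests \cite{Sh57}. Encrypting with a key from the preceding block is the idea of \cite{AC}; see also \cite{CG,BPS}. The single-user scheme of Bassi et al. \cite{BPS} has a fully encrypted mode, but under perfect feedback its key rate is the entropy of the output given the codeword and the eavesdropper's observation. Tyagi and Watanabe \cite{TW} extract a key from the output of a multiple-access feedback code, in a model where the eavesdropper sees only public communication. Our hashing estimate is the privacy amplification argument of Bennett et al. \cite{BBCM}, and our counting step is a change of measure in the style of Verd\'u and Han \cite{VH}. Hashing also turns ordinary codes into wiretap codes in \cite{HM,YSP}, where the hash is applied on the input side.

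All alphabets are finite, logarithms are binary, $x^+=\max\{x,0\}$, and $\oplus$ is bitwise addition. Section~\ref{sec:main} gives the model and the results, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:sum} concludes. The proofs are in the appendices.

\section{Definitions and the Main Results}\label{sec:main}

\subsection{Channel Model}

The state $\{S_i\}$ is a stationary irreducible aperiodic Markov chain, independent of the messages and of the transmitters' private randomness. Write $X_i=(X_{1,i},X_{2,i})$ for the inputs at time $i$. The receiver's output $Y_i$ and the eavesdropper's output $Z_i$ have law $P_{YZ|XS}(\cdot,\cdot|X_i,S_i)$, conditionally on the state sequence, the messages, the private randomness and the earlier outputs.

The feedback delays are fixed integers $d_1\ge d_2\ge 0$, and we put $d=d_1$. For $i>d$ let $T_i=(S_i,S_{i-d_1},S_{i-d_2})$. We write $T=(S,\tilde S_1,\tilde S_2)$ for a triple with this law $P_T$, and $X=(X_1,X_2)$.

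\subsection{Code Description}

A code of length $N$ carries independent uniform messages $W_1,W_2$, and we write $W=(W_1,W_2)$.
\begin{itemize}
\item The input $X_{j,i}$ is a function of $W_j$, the private randomness of transmitter $j$, and the feedback $(S^{i-d_j},Y^{i-d_j})$. If $d_j=0$, the available outputs are $Y^{i-1}$.
\item The receiver estimates $W$ from $(Y^N,S^N)$, with average error probability $P_e$.
\item The eavesdropper's equivocation is $\Delta=\frac1N H(W|Z^N,S^N)$.
\end{itemize}
A pair $(R_1,R_2)$ of nonnegative rates is achievable if, for every $\epsilon>0$, there are arbitrarily long codes with $\frac1N H(W_j)\ge R_j-\epsilon$ for $j=1,2$, $P_e\le\epsilon$ and $\Delta\ge R_1+R_2-\epsilon$. The achievable pairs form the secrecy capacity region $\mathcal C_{sf}$.

\subsection{Main Results}

\begin{theorem}\label{th:in}
Let $Q$ take values in any finite set $\mathcal Q$, and let
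\begin{equation}\label{eq:law}
P_{TQXYZ}=P_T\,P_{Q|\tilde S_1}\,P_{X_1|\tilde S_1Q}\,P_{X_2|\tilde S_1\tilde S_2Q}\,P_{YZ|XS}.
\end{equation}
Put
\[
I_1=I(X_1;Y|X_2,Q,T),\qquad I_2=I(X_2;Y|X_1,Q,T),\qquad I_0=I(X;Y|T).
\]
Then $\mathcal C_{sf}$ contains every pair with $0\le R_1\le I_1$, $0\le R_2\le I_2$ and
\begin{equation}\label{eq:sum}
R_1+R_2\le\min\{I_1+I_2,I_0\}-I(X;Z|T)+\min\{I(X;Z|T),H(Y|X,Z,T)\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $D=I(X;Z|T)-H(Y|X,Z,T)$. We first build an ordinary code of sum rate close to $\min\{I_1+I_2,I_0\}$. We then show that its output yields a secret key whose rate is about this sum rate minus $D$. Each run of the code supplies the pad for the next run. The complete argument is in Appendix~\ref{app:in}.
\end{IEEEproof}

The case $|\mathcal Q|\le2$ is the inner bound of \cite[Theorem 1]{Dai}. For completeness we also prove the accompanying outer bound, in a form that needs no auxiliary variables.

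\begin{theorem}\label{th:out}
Every pair in $\mathcal C_{sf}$ satisfies
\[
R_1+R_2\le\min\{I(X;Y|T),\,H(Y|Z,T)\}
\]
for some distribution $P_TP_{X|T}P_{YZ|XS}$.
\end{theorem}

\begin{IEEEproof}
The argument is given in Appendix~\ref{app:out}.
\end{IEEEproof}

Theorem~\ref{th:out} implies \cite[Theorem 2]{Dai}: take $U$ constant and $V_1=V_2=X$ there. This choice respects the cardinality bounds, and the two individual constraints follow from the sum constraint.

\section{An Example with a Large Auxiliary Alphabet}\label{sec:ex}

In \cite{Dai} the condition $|\mathcal Q|\le2$ is attributed to the support lemma, which suggests that it loses nothing. The following example shows that it can shrink the region. The proof of Theorem~\ref{th:in} does not depend on this section.

Let $S$ and $Z$ be constant, and let $X_j=(X_j',X_j'')\in\mathbb Z_{32}^2$. The output is $Y=(X_1',X_1''+X_2'')$ if $X_1'=X_2'$, and an erasure otherwise. Take $Q,X_1'',X_2''$ independent and uniform on $\mathbb Z_{32}$, and $X_1'=X_2'=Q$. Then $I_1=I_2=5$ and $I_0=10$, so Theorem~\ref{th:in} gives the pair $(5,5)$.

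Now let $|\mathcal Q|\le2$, and let $Y'$ be the first component of $Y$, or the erasure. Given $Q=q$, the variables $X_1',X_2'$ are independent, with laws $\alpha,\beta$, say. Since $u\log(1/u)\le1$ on $[0,1]$,
\[
H(Y'|Q=q)\le1+\sum_x\alpha_x\beta_x\Big(\log\frac1{\alpha_x}+\log\frac1{\beta_x}\Big)\le3.
\]
Hence $I_0\le H(Q)+H(Y'|Q)+H(Y|Y')\le1+3+5$, and \eqref{eq:sum} forces $R_1+R_2\le9$.

\section{Summary}\label{sec:sum}

For finite alphabets, the inner bound of \cite{Dai} follows from an ordinary feedback code, one hash function and a one-time pad. The cooperation, the state process and the delays are handled inside the ordinary code, and secrecy is reduced to one inequality about its output. The Gaussian evaluations and the bounds for state feedback alone in \cite{Dai} are not treated here.

\appendices

\section{Proof of Theorem \ref{th:in}}\label{app:in}

\subsection{Basic notations and definitions}

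Fix the law \eqref{eq:law}, a pair $(R_1,R_2)$ as in the theorem, and $\epsilon>0$. Put
\begin{equation}\label{eq:D}
D=I(X;Z|T)-H(Y|X,Z,T)=\E\log\frac{P_{YZ|XS}(Y,Z|X,S)}{P_{Z|T}(Z|T)}.
\end{equation}
Then \eqref{eq:sum} reads $R_1+R_2\le\min\{I_1+I_2,I_0\}-D^+$. We may therefore choose $r_j\in[R_j,I_j]$ with $r_1+r_2=\min\{I_1+I_2,I_0\}$, and these rates satisfy
\begin{equation}\label{eq:r}
R_1+R_2\le r_1+r_2-D.
\end{equation}

One run of the ordinary code is called a \emph{frame}. A frame has length $N$, and its states and outputs are written $\bS,\bY,\bZ$. In a frame, transmitter $j$ sends a uniform string $M_j$ of $k_j$ bits. We write $M=(M_1,M_2)$, $k=k_1+k_2$, and $\hat M=\psi(\bY,\bS)$ for the receiver's estimate.

\subsection{Encoding and decoding schemes}\label{sub:code}

\begin{lemma}\label{lem:code}
Along a sequence of lengths $N\to\infty$, there are deterministic codes with $k_j\ge N(r_j-\epsilon)$ whose first $d$ inputs are fixed, and conditional distributions $\mu(\mathbf z|\mathbf s)$, such that
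\[
p_N:=\Pr\big\{\hat M\ne M\ \text{ or }\ P(\bY,\bZ|M,\bS)>2^{N(D+\epsilon)}\mu(\bZ|\bS)\big\}\to0 .
\]
\end{lemma}

\begin{IEEEproof}
Fix an integer $B\ge2$ with $(r_1+r_2)/B<\epsilon/2$. A frame consists of $B$ blocks, so that $N=B(d+n)$. Each block has $d$ idle uses with fixed inputs, followed by $n$ active uses. Thus, at the first active use of a block, both transmitters know all states and outputs of the earlier blocks. Also, at each active time $i$, the triple $T_i$ consists of states of the current block.

The string $M_j$ consists of pieces $M_{j,1},\dots,M_{j,B-1}$ of $a_j=\lfloor n(r_j-\epsilon/2)^+\rfloor$ bits each. By the choice of $B$, $k_j=(B-1)a_j\ge N(r_j-\epsilon)$ for large $n$. Put $V_b=(M_{1,b},M_{2,b})$ for $1\le b<B$, and let $V_0$ and $V_B=(M_{1,B},M_{2,B})$ be all zero.

\emph{1) Codebook construction.}
For each active time $i$, each state $\tilde s_1$ and each $v\in\{0,1\}^{a_1+a_2}$, independently draw a letter $q_i(v,\tilde s_1)$ from $P_{Q|\tilde S_1}(\cdot|\tilde s_1)$. Given these letters, for all $m_j\in\{0,1\}^{a_j}$ and all $\tilde s_2$, independently draw
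\begin{align*}
x_{1,i}(v,m_1,\tilde s_1)&\sim P_{X_1|\tilde S_1Q}(\cdot|\tilde s_1,q_i(v,\tilde s_1)),\\
x_{2,i}(v,m_2,\tilde s_1,\tilde s_2)&\sim P_{X_2|\tilde S_1\tilde S_2Q}(\cdot|\tilde s_1,\tilde s_2,q_i(v,\tilde s_1)).
\end{align*}
The tables are always read at $\tilde s_j=S_{i-d_j}$, and we drop these arguments. Transmitter 1 knows $S_{i-d_1}$ at time $i$, and transmitter 2 knows both delayed states.

\emph{2) Encoding scheme.}
In block $b$, transmitter $j$ sends $x_{j,i}(V_{b-1},M_{j,b})$, with its own estimate in place of $V_{b-1}$.

\emph{3) Decoding scheme.}
After block $b<B$, each transmitter decodes the other's piece and so obtains its estimate of $V_b$. After the whole frame, the receiver works backward through $b=B,\dots,2$, decoding $V_{b-1}$ from block $b$ with its estimate of $V_b$. The three tasks have the same form:
\[
\begin{array}{l|c|c|c|c|c}
\text{decoder}&\text{seeks}&\text{uses}&U&C&I(U;Y|C)\\\hline
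\text{transmitter 2}&M_{1,b}&V_{b-1},M_{2,b}&X_1&(X_2,Q,T)&I_1\\
\text{transmitter 1}&M_{2,b}&V_{b-1},M_{1,b}&X_2&(X_1,Q,T)&I_2\\
\text{receiver}&V_{b-1}&V_b&X&T&I_0
\end{array}
\]
At the active times of block $b$, the decoder can read off the letters $C_i$, and each candidate for the unknown determines letters $u_i$. With $I=I(U;Y|C)$, a candidate is accepted if the following product over these times is defined and satisfies
\begin{equation}\label{eq:test}
\prod_i\frac{P_{Y|UC}(Y_i|u_i,C_i)}{P_{Y|C}(Y_i|C_i)}\ge2^{n(I-\epsilon/4)} .
\end{equation}
The decoder outputs the accepted candidate if there is exactly one, and the zero string otherwise.

\emph{4) Analysis.}
We average over the codebook. Consider an \emph{ideal run}, in which all encoders and decoders are given the true values in place of earlier estimates. It shares the strings, states, codebook and channel noise of the real run. If all $3(B-1)$ decisions are correct in the ideal run, then the two runs coincide and $\hat M=M$. This follows by forward induction on $b$ for the transmitters, and then backward induction for the receiver.

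In the ideal run, let $Q_i=q_i(V_{b-1})$ in block $b$. Given $(M,\bS)$, the tuples $(Q_i,X_i,Y_i,Z_i)$ at active times are independent, with laws $P_{QXYZ|T}(\cdot|T_i)$. Within a block, the tuples $(S_{i-d},\dots,S_i,Q_i,X_i,Y_i,Z_i)$ therefore form a stationary finite Markov chain, irreducible on its support. By the law of large numbers for such chains, the true candidate passes \eqref{eq:test} with probability tending to one.

Given $(M,\bS)$ and the letters $C_i,Y_i$ of the block, a wrong candidate has independent letters $u_i\sim P_{U|C}(\cdot|C_i)$. For the transmitters, this holds because \eqref{eq:law} makes $X_1$ and $X_2$ independent given $(Q,T)$. For the receiver, it holds because a wrong $v$ selects independent letters $q_i(v)$ and independent inputs drawn from them. The product in \eqref{eq:test} then has mean one, so by Markov's inequality the candidate passes with probability at most $2^{-n(I-\epsilon/4)}$. Since $r_j\le I_j$ and $r_1+r_2\le I_0$, each task has at most $2^{n(I-\epsilon/2)}$ wrong candidates; it has none if the unknown has zero bits. Hence all ideal decisions are correct with probability tending to one.

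Finally, let $\mu(\bZ|\bS)=|\mathcal Z|^{-Bd}\prod_{i\text{ active}}P_{Z|T}(Z_i|T_i)$. For a fixed codebook the encoders are deterministic, so $P(\bY,\bZ|M,\bS)=\prod_{i=1}^NP_{YZ|XS}(Y_i,Z_i|X_i,S_i)$ in the real run. Therefore
\[
\log\frac{P(\bY,\bZ|M,\bS)}{\mu(\bZ|\bS)}\le Bd\log|\mathcal Z|+\sum_{i\text{ active}}\log\frac{P_{YZ|XS}(Y_i,Z_i|X_i,S_i)}{P_{Z|T}(Z_i|T_i)} .
\]
In the ideal run, the right side divided by $N$ tends to $D$ in probability, by \eqref{eq:D} and the same law of large numbers. The two runs coincide with probability tending to one, so the codebook average of $p_N$ tends to zero. For each $n$, fix a codebook that is no worse than the average.
\end{IEEEproof}

We now add the encryption. Put $\ell_j=\lfloor N(R_j-3\epsilon)^+\rfloor\le k_j$ and $\ell=\ell_1+\ell_2$. If $\ell=0$ there is nothing to send, so assume $\ell>0$. Then \eqref{eq:r} gives
\begin{equation}\label{eq:room}
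\ell\le N(R_1+R_2-3\epsilon)\le k-N(D+\epsilon).
\end{equation}
Let $g:\mathcal Y^N\to\{0,1\}^{\ell}$ be a public map, to be chosen in the next subsection. Run the code of Lemma~\ref{lem:code} in $L$ consecutive frames, indexed by a superscript $(t)$. Define the key $K^{(t)}=g(\bY^{(t)})$, and divide it into parts $K_1^{(t)},K_2^{(t)}$ of $\ell_1$ and $\ell_2$ bits.

The message $W_j$ consists of strings $W_j^{(2)},\dots,W_j^{(L)}$ of $\ell_j$ bits each. In frame 1, $M_j^{(1)}$ consists of private uniform bits. In frame $t\ge2$, transmitter $j$ sends
\begin{equation}\label{eq:pad}
M_j^{(t)}=\big(W_j^{(t)}\oplus K_j^{(t-1)},\ \ k_j-\ell_j\text{ fresh private uniform bits}\big).
\end{equation}
The key arrives in time, because the first $d$ inputs of a frame are fixed. The receiver knows every key exactly. It decodes each frame and removes the pads.

Write $W^{(t)}=(W_1^{(t)},W_2^{(t)})$ and $F^{(t)}=(M^{(t)},\bY^{(t)},\bZ^{(t)})$. By \eqref{eq:pad}, $M^{(t)}$ is uniform and independent of $(S^{LN},F^{(1)},\dots,F^{(t-1)})$, because $W^{(t)}$ and the fresh bits are. Given $M^{(t)}$, the code uses only feedback from its own frame. Hence
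\begin{equation}\label{eq:ind}
P\big(F^{(1)},\dots,F^{(L)}\,\big|\,S^{LN}\big)=\prod_{t=1}^L2^{-k}P\big(\bY^{(t)},\bZ^{(t)}\,\big|\,M^{(t)},\bS^{(t)}\big),
\end{equation}
where each factor is the conditional law of a single frame. By stationarity, each $(F^{(t)},\bS^{(t)})$ is distributed as in Lemma~\ref{lem:code}. In particular, $P_e\le Lp_N$.

\subsection{Equivocation analysis}

The next lemma chooses $g$. It uses no property of the channel.

\begin{lemma}\label{lem:key}
Let $M,\bS,\bY,\bZ$ take finitely many values, with $M$ uniform on $\{0,1\}^k$ and independent of $\bS$. For a map $\psi$, a conditional distribution $\mu$ and an integer $\ell\ge0$, let $G$ be the event
\[
\psi(\bY,\bS)=M\quad\text{and}\quad P(\bY,\bZ|M,\bS)\le2^{k-\ell}\mu(\bZ|\bS).
\]
Then some map $g$ into $\{0,1\}^\ell$ satisfies
\begin{equation}\label{eq:key}
\ell-H(g(\bY)|\bZ,\bS)\le1+(\ell+1)\Pr(G^c).
\end{equation}
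\end{lemma}

\begin{IEEEproof}
Put $\xi=2^\ell P(\bY|\bZ,\bS)$. On $G$ the string $M$ is determined by $(\bY,\bS)$, so each triple $(\mathbf y,\mathbf z,\mathbf s)$ occurs at most once in the first sum below. Summing over outcomes of positive probability, we get
\begin{align}
\E[\xi1_G]&=\sum_{(m,\mathbf y,\mathbf z,\mathbf s)\in G}P(\mathbf s)\,2^{\ell-k}P(\mathbf y,\mathbf z|m,\mathbf s)\,P(\mathbf y|\mathbf z,\mathbf s)\nonumber\\
&\le\sum_{\mathbf y,\mathbf z,\mathbf s}P(\mathbf s)\,\mu(\mathbf z|\mathbf s)\,P(\mathbf y|\mathbf z,\mathbf s)\le1.\label{eq:count}
\end{align}
Now draw the values of $g$ independently and uniformly. Two distinct arguments collide with probability $2^{-\ell}$, so the average over $g$ of $\Pr\{g(\bY)=g(\mathbf y)\,|\,\mathbf z,\mathbf s\}$ is at most $2^{-\ell}+P(\mathbf y|\mathbf z,\mathbf s)$. Consequently,
\begin{align*}
\E_g\big[\ell-H(g(\bY)|\bZ,\bS)\big]
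&=\sum_{\mathbf y,\mathbf z,\mathbf s}P(\mathbf y,\mathbf z,\mathbf s)\,\E_g\log\big(2^\ell\Pr\{g(\bY)=g(\mathbf y)\,|\,\mathbf z,\mathbf s\}\big)\\
&\stackrel{(a)}{\le}\E\log(1+\xi)
\stackrel{(b)}{\le}\log\big(1+\E[\xi1_G]\big)+(\ell+1)\Pr(G^c),
\end{align*}
where (a) is Jensen's inequality, and (b) uses $\xi\le2^\ell$ on $G^c$ and Jensen's inequality again. By \eqref{eq:count}, some $g$ satisfies \eqref{eq:key}.
\end{IEEEproof}

Apply Lemma~\ref{lem:key} to one frame. By \eqref{eq:room}, $\Pr(G^c)\le p_N$. With the resulting $g$,
\begin{align}
H(W|Z^{LN},S^{LN})
&\stackrel{(a)}{\ge}\sum_{t=2}^LH\big(W^{(t)}\,\big|\,F^{(t)},\dots,F^{(L)},Z^{LN},S^{LN}\big)\nonumber\\
&\stackrel{(b)}{=}\sum_{t=2}^LH\big(K^{(t-1)}\,\big|\,F^{(t)},\dots,F^{(L)},Z^{LN},S^{LN}\big)\nonumber\\
&\stackrel{(c)}{=}\sum_{t=2}^LH\big(K^{(t-1)}\,\big|\,\bZ^{(t-1)},\bS^{(t-1)}\big)\nonumber\\
&\ge(L-1)\big(\ell-1-(\ell+1)p_N\big).\label{eq:equiv}
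\end{align}
Here (a) is the chain rule in reverse order, since $W^{(t+1)},\dots,W^{(L)}$ are functions of $F^{(t)},\dots,F^{(L)}$. Step (b) holds because $F^{(t)}$ determines $W^{(t)}\oplus K^{(t-1)}$, and (c) follows from \eqref{eq:ind}.

Fix $\epsilon$ and $L$, and let $N\to\infty$. Then $P_e\to0$, the rate of $W_j$ tends to $(1-1/L)(R_j-3\epsilon)^+$, and by \eqref{eq:equiv} the equivocation $\Delta$ tends to the sum of these two limits. Since $\epsilon$ and $1/L$ are arbitrarily small, $(R_1,R_2)$ is achievable. This proves Theorem~\ref{th:in}.

\begin{remark}
The same construction gives strong secrecy. For an irreducible finite Markov chain, the probability that an empirical average differs from its stationary mean by more than a fixed positive amount is exponentially small \cite[Sec.~3.1]{DZ}. Hence $p_N$ is exponentially small. Replace $3\epsilon$ by $4\epsilon$ in $\ell_j$, and let $G$ be the complement of the event in Lemma~\ref{lem:code}. The bound in \eqref{eq:count} then improves to $2^{-N\epsilon}$, and \eqref{eq:equiv} becomes
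\[
I(W;Z^{LN},S^{LN})\le(L-1)\big[\log(1+2^{-N\epsilon})+(\ell+1)p_N\big]\to0 .
\]
\end{remark}

\section{Proof of Theorem \ref{th:out}}\label{app:out}

Take codes with $N\to\infty$, $P_e\to0$ and $\liminf\Delta\ge R_1+R_2$. Fano's inequality gives $H(W|Y^N,S^N)\le1+P_eH(W)$. Also $H(W)\le N\log|\mathcal Y|+H(W|Y^N,S^N)$, so $H(W|Y^N,S^N)=o(N)$.

For $i\le d$, define $T_i$ by putting a fixed state in place of any missing one. Let $J$ be uniform on $\{1,\dots,N\}$ and independent of everything else. The chain rule and the channel law give
\begin{align*}
N\Delta-o(N)&\le I(W;Y^N|S^N)\le\sum_{i=1}^N\big[H(Y_i|T_i)-H(Y_i|X_i,S_i)\big]\le N\,I(X_J;Y_J|T_J),\\
N\Delta-o(N)&\le H(Y^N|Z^N,S^N)\le\sum_{i=1}^NH(Y_i|Z_i,T_i)\le N\,H(Y_J|Z_J,T_J).
\end{align*}
Along a subsequence, the law of $(T_J,X_J,Y_J,Z_J)$ converges to a law of the form $P_TP_{X|T}P_{YZ|XS}$. Theorem~\ref{th:out} follows by continuity of entropy.

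\end{document}
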